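# A Short Proof of the Uniform Error Bound for the Anchored Spectral Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rigid motion synchronization asks for $n$ elements of $\mathrm{SE}(d)$, given noisy measurements of all their ratios. Zhao, Liu and Yue introduced the anchored spectral estimator (ASE) for this problem and bounded its error uniformly over the $n$ motions. We give a short, self-contained proof of their theorem. Its main step is an exact identity that writes every perturbation of the data matrix as a sum of independent edge terms, multiplied on both sides by bounded matrices. A single leave-one-out comparison then controls both rotations and translations. The proof works under the original noise condition, gives an explicit common alignment, and lowers the power of the translation radius in the prefactor from five to one.

**Keywords:** Rigid motion synchronization, Spectral method, Schur complement, Block-wise eigenvector perturbation

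## 1. Introduction

Synchronization over the special Euclidean group (SE-Sync) is the task of estimating rigid motions $G_1^*,\dots,G_n^*$ of $\mathbb R^d$ from corrupted copies of the ratios $G_i^{*-1}G_j^*$. It underlies pose-graph estimation in robotics and the alignment of 3D scans. The available methods include semidefinite relaxations [2], non-convex iterations [3] and spectral estimators [1, 4, 5].

The spectral guarantees in [3, 5] concern the error aggregated over all indices. Bounding the worst index is harder. For compact groups this is done by the leave-one-out technique [6, 7, 8]. Zhao, Liu and Yue [1] carried the technique over to SE-Sync, and theirs is the only earlier proof of a uniform bound for ASE that we know.

That proof is long because eliminating the translations makes the data matrix quadratic in the noise, so that its blocks are no longer independent. In [1] the products are expanded and estimated separately. This takes thirteen auxiliary results, and the central comparison has fifteen terms.

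### 1.1 Contributions

We keep the leave-one-out idea but avoid these expansions. Three auxiliary lemmas suffice.

- First, the data matrix is a Schur complement, as is known from [2]. We use the corresponding difference identity (5.2) to transfer the perturbation estimates to one matrix that is a sum of independent edge terms.
- Second, we prove a deterministic inequality that recovers one block of a vector from its residual under the noiseless data matrix. Its constants do not involve the translations.
- Third, we handle the translations by a union bound over a grid of possible anchors, reusing the comparison already made for the rotations.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. If $X$ has block rows $X_1,\dots,X_n$, then $\bar X=\frac1n\sum_iX_i$ and $\|X\|_\infty=\max_i\|X_i\|$. The map $\Pi$ is a measurable choice of a nearest point of $\mathrm{SO}(d)$ in the Frobenius norm. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Throughout, $n\ge2$ and
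$$\kappa=\sqrt d+\sqrt{\log n},\qquad \delta=\kappa/\sqrt n .$$

## 2. The Spectral Method for SE-Sync

### 2.1 The Observation Model

Let $G_i^*=\begin{pmatrix}R_i^{*\top}&t_i^*\\0&1\end{pmatrix}$ with $R_i^*\in\mathrm{SO}(d)$ and $\sum_it_i^*=0$. The rotation and translation parts of the observed ratios are
$$S_{ij}=R_i^*R_j^{*\top}+W_{ij},\qquad s_{ij}=s_{ij}^*+w_{ij},\qquad s_{ij}^*=R_i^*(t_j^*-t_i^*).$$
For $i\ne j$, the entries of $W_{ij}$ are i.i.d. $\mathcal N(0,\sigma_1^2)$, and $w_{ij}\sim\mathcal N(0,\sigma_2^2I_d)$. For $i=j$ the noise is zero.

We assume only that the quadruples $(W_{ij},w_{ij},W_{ji},w_{ji})$ are independent over the edges $\{i,j\}$. This covers fully independent noise. It also covers $W_{ji}=W_{ij}^\top$ and the convention $w_{ji}=-w_{ij}$ used in the appendix of [1].

### 2.2 The Anchored Spectral Estimator

Let $S=(S_{ij})\in\mathbb R^{nd\times nd}$ and $s=(s_{ij})\in\mathbb R^{nd\times n}$. Define
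$$\hat T=\operatorname{BlkDiag}\Big(\sum_js_{ij}\Big)_{i}-s,\qquad \hat\Sigma=\operatorname{BlkDiag}\Big(\sum_js_{ij}s_{ij}^\top\Big)_{i},$$
$$\Omega=2nI_{nd}-S-S^\top+\hat\Sigma-\frac1{2n}\hat T\hat T^\top .$$
This is the data matrix of [1], symmetrized in case $S$ is not symmetric. ASE takes eigenvectors $\Phi\in\mathbb R^{nd\times d}$ for the $d$ smallest eigenvalues of $\Omega$, scaled so that $\Phi^\top\Phi=nI_d$. It returns
$$\hat R_i=\Pi(\Phi_i\Phi_1^\top),\qquad \hat t_i=\frac1{2n}\sum_j\big(\hat R_j^\top s_{ji}-\hat R_i^\top s_{ij}\big),\qquad \hat G_i=\begin{pmatrix}\hat R_i^\top&\hat t_i\\0&1\end{pmatrix}.$$
Equivalently, $\hat t_i$ is the $i$-th column of $-\hat R^\top\hat T/(2n)$.

## 3. Estimation Error Bound

Put $M=\max_i\|t_i^*\|$, $\sigma=\sigma_1+M\sigma_2+\sigma_2^2$ and $Q=\operatorname{BlkDiag}(R_1^*,1)\in\mathrm{SE}(d)$.

**Theorem 3.1.** *There are absolute constants $c_0,C>0$ such that, if $\sigma\le c_0\sqrt n/(\sqrt d+\sqrt{\log n})$, then with probability at least $1-C/n$,*
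$$\max_i\|\hat G_i-QG_i^*\|_{\mathrm F}\le C\big((1+M)\sigma+\sigma_2\big)\frac{d\sqrt d+d\sqrt{\log n}}{\sqrt n}.$$

Theorem 3.1 of [1] has the same hypothesis and the prefactor $M(M^2+1)^2\sigma$. For $M\ge1$ our prefactor is at most $3M\sigma$, so their bound follows even without the factor $(M^2+1)^2$. Two points about the formulation in [1] complete the comparison.

- The error there is printed as $\max_i\min_Q$. Read literally, it is zero for every $M$, as one may take $Q=\hat G_iG_i^{*-1}$. The proof in [1] uses one $Q$ for all $i$, and that is the statement proved here.
- With a common $Q$, the printed prefactor cannot hold for arbitrarily small $M$. Take $d=1$, $M=0$, $\sigma_2>0$ and independent noise. The prefactor is zero and all $G_i^*$ coincide, but the numbers $\hat t_i=\frac1{2n}\sum_j(w_{ji}-w_{ij})$ are almost surely distinct. Our theorem shows that the bound holds for all $M$ once $M$ is read as $\max\{M,1\}$ in the conclusion.

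### 3.1 Proof Outline

Set $m=M+(1+\delta)\sigma_2$, or $m=1$ if this number is zero. Define
$$\varepsilon=(\sigma_1+m\sigma_2)\delta,\qquad\text{so that}\qquad\varepsilon\le(1+\delta)\sigma\delta .$$
The error is governed by two quantities:
$$e_R=\max_i\|\hat R_i-R_i^*R_1^{*\top}\|_{\mathrm F},\qquad e_t=\max_i\frac1{2n}\Big\|\sum_j\big(\hat R_j^\top w_{ji}-\hat R_i^\top w_{ij}\big)\Big\|.$$

**Lemma 3.1.** *We always have $\max_i\|\hat G_i-QG_i^*\|_{\mathrm F}\le(1+2M)e_R+e_t$.*

In the next two lemmas, $c>0$ is a sufficiently small absolute constant.

**Lemma 3.2.** *If $\varepsilon\le c$, then $e_R\lesssim\sqrt d\,\varepsilon$ with probability $1-O(n^{-1})$.*

To prove this, we delete the noise on the edges at $i$. By (5.2), the eigenvectors move by only $O(\varepsilon)$. The $i$-th row of the new eigenvalue equation is almost noiseless, so the $i$-th block can be read off from it. This arrangement of the leave-one-out argument follows [9, Section 4.1].

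**Lemma 3.3.** *If $\varepsilon\le c$, then $e_t\lesssim d\sigma_2\delta$ with probability $1-O(n^{-1})$.*

The corresponding estimate in [1] (the fifth term in the proof of its Lemma 3.3) omits a factor $\sigma_2$, which matters when $\sigma_2$ is large. Our grid argument covers that range as well.

*Proof of Theorem 3.1.* Take $c_0=c/3$. We claim that $e_R\lesssim\sqrt d\,\varepsilon$ and $e_t\lesssim d\sigma_2\delta$ with probability $1-O(n^{-1})$. If $\varepsilon\le c$, these are Lemmas 3.2 and 3.3.

Otherwise $c<(1+\delta)c_0$, so $\delta>2$ and hence $d>n$. Both bounds are then immediate: $e_R\le2\sqrt d\lesssim\sqrt d\,\varepsilon$, and the Gaussian tail bound in (5.4) gives $e_t\le\max_{j,k}\|w_{jk}\|\lesssim\sigma_2\sqrt n\,\delta\le d\sigma_2\delta$.

Since $1+\delta\le3\sqrt d$, we have $\sqrt d\,\varepsilon\le3d\sigma\delta$. Lemma 3.1 finishes the proof. ∎

## 4. Conclusions

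The uniform bound for ASE follows from one perturbation identity, one deterministic block inequality and one leave-one-out comparison. The argument also shows that, for $d\le n$, the rotation error is $O(\sqrt d\,\sigma\delta)$, with no further dependence on $M$.

## 5. Appendix

Besides Weyl's inequality, we use three textbook facts. Call $\xi$ *$\nu$-sub-Gaussian* if $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\nu^2/2}$ for all real $\lambda$. The parameters $\nu$ add under arbitrary sums, and their squares add under independent sums.

**(F1)** Let $\Gamma\in\mathbb R^{k\times l}$ be random, with $p^\top\Gamma q$ being $\nu$-sub-Gaussian for all unit vectors $p,q$. Then $\|\Gamma\|\lesssim\nu(\sqrt{k+l}+r)$ with probability at least $1-2e^{-r^2}$. This is the union bound over two $1/4$-nets [10, Section 4.4].

**(F2)** For independent $z_1,\dots,z_k\sim\mathcal N(0,I_d)$, we have $\|\sum_j(z_jz_j^\top-I_d)\|\lesssim\sqrt k(\sqrt d+r)+(\sqrt d+r)^2$ with probability at least $1-2e^{-r^2}$ [10, Theorem 4.6.1].

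**(F3)** Let $H,H'$ be symmetric, with eigenvalues in increasing order and $\lambda_{d+1}(H)-\lambda_d(H')\ge\gamma>0$. Let $\Phi,\Phi'$ hold their first $d$ eigenvectors, with $\Phi^\top\Phi=\Phi'^\top\Phi'=nI_d$. Then $\|\Phi-\Phi'P\|\le\sqrt2\,\|(H-H')\Phi'\|/\gamma$ for some $P\in\mathrm O(d)$. This is the Davis–Kahan theorem [11]; see also [9, Chapter 2].

We may assume that **every $R_i^*$ equals $I_d$**. Indeed, replace $S_{ij}$ by $R_i^{*\top}S_{ij}R_j^*$ and $s_{ij}$ by $R_i^{*\top}s_{ij}$. This preserves the noise assumptions. It turns $\Phi_i$, $\hat R_i$, $\hat t_i$ into $R_i^{*\top}\Phi_i$, $R_i^{*\top}\hat R_iR_1^*$, $R_1^{*\top}\hat t_i$, so the errors in Lemmas 3.1–3.3 are unchanged. From now on $Q=I_{d+1}$, and we write $t_i$ for $t_i^*$.

### 5.1 Proof of Lemma 3.1

Substituting $s_{ij}=t_j-t_i+w_{ij}$ and using $\sum_jt_j=0$ gives
$$\hat t_i-t_i=\frac1{2n}\sum_j(\hat R_i+\hat R_j-2I_d)^\top(t_i-t_j)+\frac1{2n}\sum_j\big(\hat R_j^\top w_{ji}-\hat R_i^\top w_{ij}\big).$$
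Hence $\|\hat t_i-t_i\|\le2Me_R+e_t$. The rotation block adds at most $e_R$. ∎

### 5.2 Proof of Lemma 3.2

#### 5.2.1 Structure of the Data Matrix

Let $S^*,T^*,\Sigma^*,H_0$ be the values of $S,\hat T,\hat\Sigma,\Omega$ without noise. Then $T^*=-n\operatorname{BlkDiag}(t_i)_i-s^*$ and $\|s_{ij}^*\|\le2M$, so $\|T^*\|\le3nM$.

**Lemma 5.1.** *The matrix $H_0$ has $d$ zero eigenvalues, and its other eigenvalues are at least $2n$. For every $X\in\mathbb R^{nd\times d}$ and every $i$,*
$$\|X_i-\bar X\|\le n^{-1}\|(H_0X)_i\|+n^{-3/2}\|H_0X\|.\tag{5.1}$$

*Proof.* It suffices to prove (5.1) for vectors $x\in\mathbb R^{nd}$. Put $f=H_0x$, $y_j=t_j^\top x_j$ and $u=-T^{*\top}x/(2n)$. The definitions give $u_j=\frac12(y_j+t_j^\top\bar x-\bar y)$ and
$$f_i=2n(x_i-\bar x)+\sum_j(t_j-t_i)\big[(t_j-t_i)^\top x_i+u_i-u_j\big].$$
If all $x_i$ are equal, then $u=y$ and $f=0$. So we may assume $\bar x=0$.

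The numbers $b_{ij}=t_j^\top x_i$ then have zero row and column sums, and the bracket equals $b_{ij}-\frac12(y_i+y_j)$. Therefore
$$x_i^\top f_i=2n\|x_i\|^2+\sum_j\Big(b_{ij}^2-\tfrac12b_{ij}y_j+\tfrac12y_i^2+\tfrac12y_iy_j\Big).$$
Summing over $i$ gives $x^\top f\ge2n\|x\|^2+\frac n2\|y\|^2$. This proves the claim about eigenvalues. It also gives $\|x\|\le\|f\|/(2n)$, and then $\|y\|\le\|f\|/n$.

For a single $i$, the $j$-th summand equals $(b_{ij}-\frac14y_j)^2+\frac12(y_i+\frac12y_j)^2-\frac3{16}y_j^2$, which is at least $-y_j^2$. Thus
$$2n\|x_i\|^2\le\|x_i\|\|f_i\|+\|f\|^2/n^2,$$
and (5.1) follows. ∎

We now turn to the noise. To any symmetric matrix $N=\begin{pmatrix}V&mE\\mE^\top&0\end{pmatrix}$ with $E\in\mathbb R^{nd\times n}$, associate $T=T^*+E$ and
$$H(N)=H_0+V-\frac{TT^\top-T^*T^{*\top}}{2n},\qquad L(N)=\begin{pmatrix}I_{nd}\\-T^\top/(2nm)\end{pmatrix}.$$
For two such matrices, $TT^\top-T'T'^\top=(E-E')T'^\top+T(E-E')^\top$. This gives the key identity
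$$\boxed{H(N)-H(N')=L(N)^\top\,(N-N')\,L(N').}\tag{5.2}$$

From now on, $N$ is the matrix with
$$E=\hat T-T^*,\qquad V=2S^*-S-S^\top+\hat\Sigma-\Sigma^*-(n-1)\sigma_2^2I_{nd}.$$
Then $H(0)=H_0$ and $H(N)=\Omega-(n-1)\sigma_2^2I_{nd}$. This shift, also used in [1], does not change $\Phi$.

Group the coordinates of $N$ by index into blocks of size $d+1$. Put $g_{jk}=\binom{w_{jk}}0$ and $a_{jk}=\binom{s_{jk}^*}m$, so that $\|a_{jk}\|\le3m$. The blocks are
$$N_{jk}=-\begin{pmatrix}W_{jk}+W_{kj}^\top&mw_{jk}\\mw_{kj}^\top&0\end{pmatrix}\quad(j\ne k),\qquad N_{jj}=\sum_{k\ne j}K_{jk},\tag{5.3}$$
where
$$K_{jk}=a_{jk}g_{jk}^\top+g_{jk}a_{jk}^\top+\big(g_{jk}g_{jk}^\top-\mathbb Eg_{jk}g_{jk}^\top\big).$$
Each of the terms $N_{jk}$ and $K_{jk}$, $j\neq k$, involves only the edge $\{j,k\}$.

Fix $i$. Let $N'$, with parts $V'$ and $E'$, be obtained from (5.3) by deleting the terms of all edges at $i$. Then $N'$ is independent of the noise on those edges, and its $i$-th block row and column vanish. The next lemma is proved in Section 5.2.3. It needs no assumption on $\varepsilon$.

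**Lemma 5.2.** *Let $Y=\binom XU$, with $X\in\mathbb R^{nd\times d}$ and $U\in\mathbb R^{n\times d}$, be a function of $N'$. With probability $1-O(n^{-2})$,*
$$\|N\|,\|N'\|\lesssim n\varepsilon,\qquad\|E\|,\|E'\|\lesssim n\sigma_2\delta,\qquad\max_{j,k}\|w_{jk}\|\lesssim\sigma_2\kappa,\tag{5.4}$$
$$\|(N-N')Y\|\lesssim n\varepsilon\big(\|Y\|/\sqrt n+\|X\|_\infty+\|U_i\|\big).\tag{5.5}$$

#### 5.2.2 Rotation Error Bound

For the rounding step we use a form of the classical perturbation bound for polar factors (compare [12]).

**Lemma 5.3.** *If $\|A-I_d\|\le\frac12$, then $\|\Pi(A)-\Pi(B)\|_{\mathrm F}\le4\|A-B\|_{\mathrm F}$ for all $B\in\mathbb R^{d\times d}$.*

*Proof.* Since $\det A>0$, the polar decomposition $A=RD$ has $R\in\mathrm{SO}(d)$. Also $D\succeq\frac12I_d$. For every $R'\in\mathrm{SO}(d)$,
$$\langle A,R-R'\rangle=\tfrac12\operatorname{Tr}\big((R-R')D(R-R')^\top\big)\ge\tfrac14\|R-R'\|_{\mathrm F}^2 .$$
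In particular $R=\Pi(A)$. For $R'=\Pi(B)$ we have $\langle B,R-R'\rangle\le0$. Subtract, and apply the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 3.2.* Write $H=H(N)$ and $H'=H(N')$. Let $H'\Phi'=\Phi'\Lambda'$, where $\Lambda'$ holds the $d$ smallest eigenvalues and $\Phi'^\top\Phi'=nI_d$. Put $\rho=\|\Phi'\|_\infty$, so that $\rho\ge1$. All of these primed objects, and $\rho$, depend on $i$.

We work on the event that Lemma 5.2 holds with $Y=L(N')\Phi'$ for every $i$. It has probability $1-O(n^{-1})$.

*Step 1: $\Phi$ is close to $\Phi'$.* By (5.4) and the choice of $m$, the matrices $L(0),L(N),L(N')$ have norm $O(1)$. So (5.2) gives
$$\|H-H_0\|,\ \|H'-H_0\|\lesssim n\varepsilon.$$
For small $c$, Lemma 5.1 and Weyl's inequality yield $\|\Lambda'\|\lesssim n\varepsilon$ and $\lambda_{d+1}(H)-\lambda_d(H')\ge n$.

The $i$-th column of $E'$ vanishes, so $U_i=-\frac1{2nm}\sum_jT_{ji}^{*\top}\Phi_j'$ has norm at most $2\rho$. Also $X=\Phi'$ and $\|Y\|\lesssim\sqrt n$. By (F3), (5.2) and (5.5), there is $P\in\mathrm O(d)$ with
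$$\|\Phi-\Phi'P\|\lesssim n^{-1}\|(N-N')Y\|\lesssim\varepsilon\rho .\tag{5.6}$$

*Step 2: the $i$-th block of $\Phi'$ is close to the mean.* The $i$-th block rows of $V'$ and $E'$ vanish, as does the $i$-th column of $E'$. The $i$-th block row of $H'-H_0$ is therefore $\frac1{2n}s_i^*E'^\top$. Since $\|s_i^*\|\le2M\sqrt n$, its norm is $\lesssim\sqrt n\,M\sigma_2\delta\le\sqrt n\,\varepsilon$.

From $H_0\Phi'=\Phi'\Lambda'-(H'-H_0)\Phi'$ we now get $\|(H_0\Phi')_i\|\lesssim n\varepsilon\rho$ and $\|H_0\Phi'\|\lesssim n^{3/2}\varepsilon$. By (5.1),
$$\|\Phi_i'-\overline{\Phi'}\|\lesssim\varepsilon\rho .\tag{5.7}$$

*Step 3: conclusion.* By (5.6), $\rho\le\|\Phi\|_\infty+O(\varepsilon\rho)$, so $\rho\le2\|\Phi\|_\infty$ for small $c$. Combining (5.6) and (5.7) gives $\|\Phi_i-\bar\Phi\|\lesssim\varepsilon\|\Phi\|_\infty$ for every $i$. Since $\|\bar\Phi\|\le1$, this forces $\|\Phi\|_\infty\le2$. Hence, for every $i$,
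$$\|\Phi_i-\bar\Phi\|\lesssim\varepsilon,\qquad\|\Phi-\Phi'P\|\lesssim\varepsilon .\tag{5.8}$$

The matrix $I_d-\bar\Phi^\top\bar\Phi=\frac1n\sum_j(\Phi_j-\bar\Phi)^\top(\Phi_j-\bar\Phi)$ has norm $O(\varepsilon^2)$. So does $I_d-\bar\Phi\bar\Phi^\top$, because $\bar\Phi$ is square. Therefore
$$\max_j\|\Phi_j\Phi_1^\top-I_d\|\le C\varepsilon\le\tfrac12 .\tag{5.9}$$
Lemma 5.3 with $B=I_d$ gives $e_R\lesssim\sqrt d\,\varepsilon$. ∎

#### 5.2.3 Analysis of the Noise Matrix

*Proof of Lemma 5.2.* We use (F1) and (F2) $O(n^2)$ times with $r=2\sqrt{\log n}$, so the total failure probability is $O(n^{-2})$. Put $\tau=\sigma_1+m\sigma_2$, so that $\tau\kappa=\sqrt n\,\varepsilon$. For $j\neq k$ and fixed vectors $p,q$, the variable $p^\top N_{jk}q$ is $2\tau\|p\|\|q\|$-sub-Gaussian by (5.3).

*Proof of (5.4).* The bound on $w_{jk}$ is (F1). We split $N$ into three parts.

- By independence of the edges, the off-diagonal part satisfies (F1) with $\nu\lesssim\tau$. Its norm is $\lesssim\tau\sqrt{nd}$.
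- The part of $N_{jj}$ that is linear in the $g_{jk}$ satisfies (F1) with $\nu\lesssim m\sigma_2\sqrt n$. Its norm is $\lesssim m\sigma_2\sqrt n\,\kappa$.
- By (F2), the rest of $N_{jj}$ has norm $\lesssim\sigma_2^2(1+\delta)\sqrt n\,\kappa\le m\sigma_2\sqrt n\,\kappa$.

Thus $\|N\|\lesssim n\varepsilon$. The submatrix $mE$ does not involve the $W_{jk}$, so the case $\sigma_1=0$ of this bound gives $\|E\|\lesssim n\sigma_2\delta$. The same argument, with fewer terms, applies to $N'$ and $E'$.

*Proof of (5.5).* Condition on $N'$, so that the blocks $Y_j=\binom{X_j}{U_j}$ are fixed. The matrix $N-N'$ consists of three pieces.

- The $i$-th block column of $N$ contributes at most $\|N\|\|Y_i\|\lesssim n\varepsilon(\|X\|_\infty+\|U_i\|)$.
- The rest of the $i$-th block row contributes $\sum_{j\ne i}N_{ij}Y_j$. By (F1) with $\nu=2\tau\|Y\|$, its norm is $\lesssim\tau\kappa\|Y\|=\sqrt n\,\varepsilon\|Y\|$.
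- The other nonzero blocks are the diagonal blocks $K_{ji}$, $j\ne i$. We have $\|K_{ji}-g_{ji}g_{ji}^\top\|\lesssim m\sigma_2\kappa$, so these differences contribute $\lesssim\sqrt n\,\varepsilon\|Y\|$. What remains is $\operatorname{BlkDiag}(g_{ji})_j\,\Gamma$, where $\Gamma\in\mathbb R^{n\times d}$ has the independent rows $w_{ji}^\top X_j$. By (F1) with $\nu=\sigma_2\|X\|_\infty$, this product has norm
$$\lesssim\sigma_2\kappa\cdot\sigma_2(\sqrt n+\kappa)\|X\|_\infty\le m\sigma_2\sqrt n\,\kappa\|X\|_\infty\le n\varepsilon\|X\|_\infty .$$

Adding the contributions gives (5.5). ∎

### 5.3 Proof of Lemma 3.3

Fix $i$ and keep the notation of Section 5.2.2. Let $\mathcal A$ be the set of $d\times d$ matrices with entries in $[-2,2]\cap n^{-1}\mathbb Z$. It has $(4n+1)^{d^2}$ elements.

For each $A\in\mathcal A$, the rotations $\Pi(\Phi_j'A)$ are functions of $N'$. Hence $\sum_j\Pi(\Phi_j'A)^\top w_{ji}$ has law $\mathcal N(0,(n-1)\sigma_2^2I_d)$. Apply (F1) with $r^2=\log|\mathcal A|+2\log n\lesssim d^2\log n$ and take a union bound. With probability $1-O(n^{-2})$,
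$$\max_{A\in\mathcal A}\Big\|\sum_j\Pi(\Phi_j'A)^\top w_{ji}\Big\|\lesssim\sigma_2\sqrt n\,d\kappa=nd\sigma_2\delta .\tag{5.10}$$

Now work also on the event of Section 5.2.2. Since $\|\Phi_1\|\le2$, some $A\in\mathcal A$ satisfies $\|P\Phi_1^\top-A\|_{\mathrm F}\le d/n$. By (5.8),
$$\|\Phi\Phi_1^\top-\Phi'A\|_{\mathrm F}\le2\sqrt d\,\|\Phi-\Phi'P\|+d/\sqrt n\lesssim d .$$
By (5.9), Lemma 5.3 applies to each $\Phi_j\Phi_1^\top$. Together with the Cauchy–Schwarz inequality and (5.4), it gives
$$\Big\|\sum_j\big(\hat R_j-\Pi(\Phi_j'A)\big)^\top w_{ji}\Big\|\le4\|\Phi\Phi_1^\top-\Phi'A\|_{\mathrm F}\,\sqrt n\max_j\|w_{ji}\|\lesssim nd\sigma_2\delta .$$
With (5.10), this shows that $\|\sum_j\hat R_j^\top w_{ji}\|\lesssim nd\sigma_2\delta$.

Finally, $\sum_jw_{ij}$ is a block of $E$, so $\|\hat R_i^\top\sum_jw_{ij}\|\lesssim n\sigma_2\delta$ by (5.4). Dividing by $2n$ and taking a union bound over $i$ gives $e_t\lesssim d\sigma_2\delta$ with probability $1-O(n^{-1})$. ∎
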